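# SOR-like iteration and FPI can approximate any admissible pair of convergence factor curves when they are under-relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** For absolute value equations $Ax-|x|=b$ with $\nu=\|A^{-1}\|_2<1$, Liu, Luo, Chen and Han bounded the convergence factors of the SOR-like iteration and the fixed point iteration (FPI). Both bounds are smallest at the parameter $1$, where the two methods coincide. We determine how far the true global convergence factors of one equation can depart from this picture for parameters $t\in(0,1]$. Two continuous functions are a uniform limit of the two factor curves if and only if each lies between $1-t$ and the known bound and they agree at $t=1$. The matrices used are nonsymmetric and of unrestricted size. The right-hand side may be zero or any vector in a cone with nonempty interior. As a consequence, the truly optimal parameters of the two methods can be placed, independently, near any two points of $(1-\nu,1)$. Moreover, either method can have a factor below $\varepsilon$ while the other has a factor above $\nu-\varepsilon$ for every parameter in $(0,2]$.

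**Keywords.** Absolute value equations; SOR-like iteration; fixed point iteration; convergence factor; optimal iterative parameter

## 1. Introduction

This paper concerns the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1}$$
in which $A\in\mathbb R^{n\times n}$ is nonsingular, $b\in\mathbb R^n$, and the absolute value is taken entry by entry. The survey [6] describes its links with complementarity problems and the many methods available for it. Throughout, $\nu=\|A^{-1}\|_2$. If $\nu<1$, then (1) has exactly one solution $x_*$ for each $b$ [12].

Our subject is the dependence of two of these methods on their parameters. Both are cases of
$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\ y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|,\end{cases}\tag{2}$$
where $\omega,\tau>0$. The choice $\tau=\omega$ is the SOR-like iteration of Ke and Ma [8]. The choice $\omega=1$ is the fixed point iteration (FPI) of Ke [7].

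Put $p=(\omega,\tau)$ and $e_k=(x^{(k)}-x_*,\,y^{(k)}-|x_*|)$. The (global) *convergence factor* of (2) is
$$r(p)=\inf\{\lambda>0:\ \text{for some }C,\ \|e_k\|_2\le C\lambda^k\|e_0\|_2\text{ for all }e_0\text{ and }k\}.\tag{3}$$
We write $r_{\rm S}(t)=r(t,t)$ for the SOR-like iteration and $r_{\rm F}(t)=r(1,t)$ for FPI. The *asymptotic factor* is $\sup_{e_0}\limsup_k\|e_k\|_2^{1/k}$, which is at most $r(p)$.

Convergence conditions were given in [8, 7]. Guo, Wu and Li [5] chose $\omega$ from the spectrum of the iteration matrix for a fixed sign pattern, and Chen et al. [2] chose it by minimizing a norm bound. The sharpest bounds in terms of $\nu$ are due to Liu, Luo, Chen and Han. To state them, let $R_\nu(p)$ be the larger root $\lambda$ of
$$(\lambda-|1-\omega|)(\lambda-|1-\tau|)=\nu\omega\tau\lambda.\tag{4}$$

**Theorem 1.1** ([11, Sections 3 and 4]). *Let $0<\nu<1$. Then*
$$r_{\rm S}(t)\le R_\nu(t,t),\qquad r_{\rm F}(t)\le R_\nu(1,t)=|1-t|+t\nu .$$
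*The bounds are less than one for $0<t<2/(1+\sqrt\nu)$ and $0<t<2/(1+\nu)$, respectively. Both take their least value $\nu$ at $t=1$, where the methods coincide.*

The scalar equations with $A=\pm1/\nu$ and a positive solution attain these bounds. The real question is therefore what happens for an individual equation. As noted in [2], and for a related method in [13], the minimizer of a bound need not be the best parameter. In the experiments of [11], the best parameters found by grid search all lie in $(0,1)$, and the two tuned methods need almost the same number of iterations.

One might thus hope to strengthen Theorem 1.1 by a comparison of the tuned methods, or by a rule converting one optimal parameter into the other. One might also hope for convexity in the parameter, which is available for relaxed linear iterations (see, e.g., [1]). Our main result excludes all of these.

**Theorem 1.2.** *Let $0<\nu<1$ and let $f,g:(0,1]\to\mathbb R$ be continuous. The following are equivalent.*

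(i) *$f(1)=g(1)$, and for all $t\in(0,1]$,*
$$1-t\le f(t)\le R_\nu(t,t),\qquad 1-t\le g(t)\le R_\nu(1,t).$$

(ii) *For every $\varepsilon>0$ there is an AVE, of some size $n$, with $\|A^{-1}\|_2=\nu$ and*
$$|r_{\rm S}(t)-f(t)|<\varepsilon,\qquad |r_{\rm F}(t)-g(t)|<\varepsilon\qquad(0<t\le1).$$

*In (ii), one matrix $A$ can serve all $b$ in a closed cone with nonempty interior. For $b=0$ the estimates then also hold for the asymptotic factors.*

We call a pair satisfying (i) *admissible*. The contributions are as follows.

1. We characterize the continuous limits of the factor curves on $(0,1]$. The characterization extends to the two-parameter scheme (2) and to every $\nu>0$.
2. For $\nu<1$, we show that the true optimal parameters of the two methods are unrelated, and that neither tuned method controls the other.
3. For every $\nu>1$, we show that convergence and divergence can be prescribed on any two disjoint compact sets of parameters with $0<\tau\le\omega\le1$.

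The form of Theorem 1.2 is modeled on the theorem of Greenbaum, Pták and Strakoš [4], who prescribe GMRES residuals as a function of the step. Viewing an iteration as a linear filter in feedback with a nonlinearity is standard [10], and periodic orbits serve as lower bounds in [10, 3]. The new ingredient is a feedback loop, built only from absolute values, that detects the parameters of the method running on it.

Section 2 collects the tools. Section 3 proves Theorem 1.2. Section 4 treats parameters above $1$ and the optimal parameters. Section 5 gives two examples, and Section 6 concludes.

**Notation.** We put $\alpha=1-\omega$, $\beta=1-\tau$ and
$$\Delta=\{(\omega,\tau):0<\tau\le\omega\le1\},$$
so that $0\le\alpha\le\beta<1$ on $\Delta$. We write $\beta(q)$ when the parameter $q$ must be shown. Inequalities between vectors or sequences, and $u_+=\max(u,0)$, are entrywise. For sequences, subscripts denote time and superscripts denote coordinates.

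## 2. Preliminaries

With $B=A^{-1}$, the error $e_k=(\xi_k,\eta_k)$ satisfies
$$\xi_{k+1}=\alpha\xi_k+\omega B\eta_k,\qquad \eta_{k+1}=\beta\eta_k+\tau\phi(\xi_{k+1}),\tag{5}$$
where $\phi(\xi)=|x_*+\xi|-|x_*|$. Each component $\phi_i$ is $1$-Lipschitz and vanishes at $0$.

We use (5) for all square matrices $B$, singular or not. For a set $X$ of vectors $x_*$, let $r(B,X;p)$ be the factor (3) with $C$ independent of $x_*\in X$. The *rate* of an orbit is $\limsup_k\|e_k\|_2^{1/k}$. For a block diagonal $B$ and a product set $X$, the factor is the largest of the factors of the blocks.

Two homogeneous versions of (5) will be needed. In the *far recurrence*, $\phi$ is replaced by $|\cdot|$. For $x_*\ge0$, the *near recurrence* replaces $\phi_i$ by the identity if $x_{*i}>0$ and by $|\cdot|$ if $x_{*i}=0$.

**Lemma 2.1.** *Let $X$ be nonempty.*

(a) *If $\|B\|_2\le\nu$, then $r(B,X;p)\le R_\nu(p)$.*

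(b) *$r(B,X;p)$ is upper semicontinuous in $(B,p)$.*

(c) *$r(B,\{x_*\};p)$ is at least the rate of every orbit of the far recurrence and, if $x_*\ge0$, of the near recurrence.*

(d) *For $p\in\Delta$, the far recurrence has an orbit of rate at least $\beta$.*

*Proof.* (a) As in [11], one step multiplies $(\|\xi_k\|_2,\|\eta_k\|_2)^\top$ by at most
$$\begin{bmatrix}|\alpha|&\omega\nu\\ \tau|\alpha|&|\beta|+\omega\tau\nu\end{bmatrix}.$$
The characteristic equation of this matrix is (4).

(b) Let $E_k=\sup\|e_k\|_2/\|e_0\|_2$, taken over $e_0\ne0$ and $x_*\in X$. This sequence is submultiplicative, so $r=\lim_kE_k^{1/k}=\inf_kE_k^{1/k}$. Let $T_{B,p}$ be the map defined by one step of (5). Locally in $(B,p)$ and uniformly in $x_*$, it is Lipschitz and satisfies
$$\|T_{B,p}e-T_{B',p'}e\|_2\le C(\|B-B'\|_2+\|p-p'\|_2)\|e\|_2 .$$
Hence every $E_k$ is continuous in $(B,p)$, and the infimum is upper semicontinuous.

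(c) The $1$-Lipschitz maps $\xi\mapsto t^{-1}\phi(t\xi)$ tend to the far nonlinearity as $t\to\infty$, and to the near one as $t\downarrow0$. Thus $t^{-1}T_{B,p}^k(te_0)$ tends to the $k$th iterate of the corresponding recurrence. That iterate therefore has norm at most $E_k\|e_0\|_2$.

(d) Take $\eta_0>0$. Then $\eta_k\ge\beta^k\eta_0$. ∎

Eliminating $\eta$ from (5) leads to the filter
$$(Hu)_k=\sum_{l\ge1}h_lu_{k-l},\qquad h_l=\omega\tau\sum_{i=0}^{l-1}\alpha^i\beta^{l-1-i},$$
with symbol
$$\hat h(z)=\sum_{l\ge1}h_lz^{-l}=\frac{\omega\tau z}{(z-\alpha)(z-\beta)}.$$
For $p\in\Delta$ we have $h_l\ge0$ and $\sum_lh_l=1$.

We apply $H$ to two kinds of real sequences on $\mathbb Z$, which we call *signals*. A *one-sided* signal vanishes for all sufficiently negative $k$. A *periodic signal of rate $\lambda$*, where $\lambda>\max(|\alpha|,|\beta|)$, has the form $(\lambda^ku_k)$ with $u$ of a fixed period $P$. We identify it with $(u_0,\dots,u_{P-1})\in\mathbb R^P$.

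Under this identification, $|\cdot|$ acts entrywise and $H$ acts as a real circulant $H_\lambda$. Its eigenvalues are $\hat h(\lambda\zeta^j)$, where $\zeta=\exp(2\pi\mathrm i/P)$. Let $\chi=(1,0,\dots,0)\in\mathbb R^P$. A vector is *cyclic* if its cyclic shifts span $\mathbb R^P$.

**Lemma 2.2.** *The eigenvalues of $H_\lambda$ are distinct and nonzero, and $\hat h'(\lambda\zeta^j)\ne0$. Every $H_\lambda^l\chi$ is cyclic. If $u$ is cyclic and $v\in\mathbb R^P$, then $Q(H_\lambda)u=v$ for some real polynomial $Q$ with $Q(0)=0$.*

*Proof.* The function $\omega\tau/\hat h(z)=z+\alpha\beta/z-\alpha-\beta$ is injective, with nonzero derivative, on $|z|>\sqrt{|\alpha\beta|}$. This proves the first claim. The second follows because $H_\lambda$ is invertible and commutes with shifts. For the third, some real circulant maps $u$ to $v$. Interpolate its eigenvalues at the points $\hat h(\lambda\zeta^j)$, and the value $0$ at $0$. The data are symmetric under conjugation, so the interpolating polynomial is real. ∎

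We call $B=(b_{ij})$ a *loop* if $b_{ij}=0$ whenever $2\le i\le j$. An input signal $\xi^1$ then generates the signals
$$\xi^i=\sum_{j<i}b_{ij}H\phi_j(\xi^j)\qquad(2\le i\le n)\tag{6}$$
and the *return* $\Phi(\xi^1)=\sum_jb_{1j}\phi_j(\xi^j)$. The next lemma supplies our upper bounds.

**Lemma 2.3.** *Let $B$ be a loop and $p\in\Delta$. If the return is zero for all one-sided inputs and all $x_*\in X$, then $r(B,X;p)\le\beta$.*

*Proof.* Take an orbit of (5), and extend $(\xi_k)_{k\ge1}$ by zero to a one-sided signal $\xi$. Solving (5) gives
$$\xi=BH\phi(\xi)+v,\qquad v_k=\alpha^k\xi_0+\tau^{-1}h_kB\eta_0\quad(k\ge1),$$
where $(\xi_0,\eta_0)=e_0$ is the initial error and $v_k=0$ for $k\le0$.

Fix $\lambda>\beta$ and put $\|u\|_\lambda=\sup_k\lambda^{-k}|u_k|$. The filter $H$ is bounded in this norm, and $\|v^i\|_\lambda\le C\|e_0\|_2$. Here and below, the constants are independent of $e_0$ and $x_*$.

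Let $\bar\xi^i$ be generated by (6) from $\bar\xi^1=\xi^1$. Induction on $i$ gives $\|\xi^i-\bar\xi^i\|_\lambda\le C\|e_0\|_2$. Since the return is zero,
$$\xi^1=v^1+H\sum_jb_{1j}\bigl(\phi_j(\xi^j)-\phi_j(\bar\xi^j)\bigr),$$
and so $\|\xi^1\|_\lambda\le C\|e_0\|_2$. A second induction bounds every $\xi^i$ in the same way. The second equation in (5) then bounds $\eta$. ∎

Our lower bounds must survive perturbation. For this we use the Poincaré–Miranda theorem.

**Lemma 2.4** (see [9]). *Let $G$ be a continuous map from a box in $\mathbb R^P$ to $\mathbb R^P$. Suppose that each $G_i$ is positive on one of the two faces orthogonal to the $i$th axis and negative on the other. Then $G$ has a zero.*

**Lemma 2.5.** *Let $B$ be a loop, and let each $\phi_i$ in (5) be the identity or $|\cdot|$. Fix $p$, $P$ and $\max(|\alpha|,|\beta|)<\lambda_1<\lambda_2$. Suppose that on periodic signals of rate $\lambda\in[\lambda_1,\lambda_2]$,*
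$$\Phi(H_\lambda u)=\ell(u,\lambda)_+\qquad(u\in\mathbb R^P),$$
*where $\ell$ is continuous and*

- *$\ell(\chi,\lambda)_k<0$ for $1\le k<P$ and all $\lambda\in[\lambda_1,\lambda_2]$;*
- *$\ell(\chi,\lambda_1)_0-1$ and $\ell(\chi,\lambda_2)_0-1$ have strictly opposite signs.*

*Then, for all $(B',p')$ in a neighborhood of $(B,p)$, recurrence (5) has an orbit of rate at least $\lambda_1$.*

*Proof.* Let $H'$ be the filter of $p'$. Given $u$ and $\lambda$, put $\xi^1=H'_\lambda u$ and consider
$$\xi^i=\sum_{j=1}^nb'_{ij}H'_\lambda\phi_j(\xi^j)\qquad(2\le i\le n).$$
The matrix $(b_{ij})_{i,j\ge2}$ is strictly lower triangular. Hence, in a suitably weighted maximum norm, the right side is a contraction in $(\xi^2,\dots,\xi^n)$, uniformly for $\lambda\in[\lambda_1,\lambda_2]$ and $(B',p')$ near $(B,p)$. Its fixed point depends continuously on $(u,\lambda,B',p')$, and so does
$$G(u,\lambda)=u-\sum_jb'_{1j}\phi_j(\xi^j).$$

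Consider the $P$-dimensional box given by $u_0=1$, $|u_k|\le\delta$ for $k\ne0$, and $\lambda\in[\lambda_1,\lambda_2]$. At $(B,p)$ and for small $\delta$, we have $G_k=u_k$ on this box for $k\ne0$. Moreover, $G_0$ has strictly opposite signs on the faces $\lambda=\lambda_1$ and $\lambda=\lambda_2$. The strict signs on all faces persist near $(B,p)$, so Lemma 2.4 gives a zero of $G$.

At this zero, $\xi=B'H'\phi(\xi)$ and $\xi^1\ne0$. Regard $\xi$ as a sequence on $\mathbb Z$ and set $\eta_k=\tau'\sum_{l\ge0}(\beta')^l\phi(\xi_{k-l})$. With $h'_0=0$, we have $h'_{l+1}-\alpha'h'_l=\omega'\tau'(\beta')^l$. Thus $(\xi_k,\eta_k)$ is an orbit of (5), and its rate is $\lambda$. ∎

## 3. Prescribed convergence factors of SOR-like iteration and FPI

We construct a loop that is slow near one chosen parameter and has zero return on a given compact set of other parameters. Direct sums of such loops will produce the prescribed curves.

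### 3.1. Gates that separate two parameters

A *circuit* computes, from an input $u^0$, signals
$$u^i=\sum_{j<i}Q_{ij}(H)|u^j|\qquad(i=1,2,\dots),\tag{7}$$
and outputs the last of them. The $Q_{ij}$ are fixed real polynomials with $Q_{ij}(0)=0$, so a circuit depends on the parameter only through $H$.

A *gate* is a circuit whose last two signals are a *test signal* $s$ and the output
$$Q_{\rm out}(H)(|s|-s),\qquad Q_{\rm out}(0)=0.$$
The term $Q_{\rm out}(H)s$ is brought into the form (7) by substituting the formula that defines $s$. The output vanishes whenever $s\ge0$.

**Lemma 3.1.** *Let $p,p'\in\Delta$ be distinct and let $\lambda>\beta(p)$. There is a neighborhood $V$ of $p'$ in $\Delta$ such that, for every sufficiently large $P$, some gate has the following properties.*

(a) *For every parameter in $V$ and every one-sided input, $s\ge0$.*

(b) *For the parameter $p$ and periodic signals of rate $\lambda$, the input $\chi$ gives the output $\chi$.*

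*Proof.* For any parameter in $\Delta$, define
$$c=\frac{\alpha+\beta}{\omega\tau},\qquad d=\frac{\alpha\beta}{(\omega\tau)^2},\qquad (Zu)_k=\omega\tau\,u_{k-1}.$$
Then $c,d\ge0$ and
$$H^{-1}=Z^{-1}-c+dZ.\tag{8}$$
The larger root of $t^2-(1+c)t+d$ is $1/(\omega\tau)$. Hence $(c,d)$ determines $\omega\tau$, $\alpha+\beta$ and $\alpha\beta$, and so it determines the point of $\Delta$.

Let $(c_1,d_1)\ne(c_2,d_2)$ belong to $p$ and $p'$, respectively. By Lemma 2.2, it suffices to construct a test signal that satisfies (a) and for which $|s|-s$ is cyclic in the situation of (b). Denote the input by $u$.

**Case 1: $c_1<c_2$, or $c_1=c_2$ and $d_1>d_2$.** Take
$$s=Q(H)|u|,\qquad Q(t)=t-c_0t^2+(c_0^2+d_0)t^3+Lt^4 .$$
By (8),
$$Q(H)=Z+(c-c_0)Z^2+\bigl((c-c_0)^2+d_0-d\bigr)Z^3+\cdots.\tag{9}$$
Choose the constants as follows.

- If $c_1<c_2$, let $c_0=(c_1+c_2)/2$ and $d_0>\max(d_1,d_2)$.
- If $c_1=c_2$, let $d_0=(d_1+d_2)/2$ and $c_0=c_1-\delta$, where $\delta>0$ and $\delta^2<(d_1-d_2)/2$.

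The three displayed coefficients in (9) are then positive on a neighborhood $V$ of $p'$, on which we may assume $c$ is bounded. Exactly one of them is negative at $p$.

To control the other coefficients, let $m_{j,k}$ be the coefficient of $Z^k$ in $(1-cZ+dZ^2)^{-j}$. It is the complete homogeneous symmetric polynomial of degree $k$ in $2j$ nonnegative numbers with sum $jc$. Consequently $0\le m_{j,k}\le m_{4,k}$ for $j\le4$, and $m_{4,k+1}\le4c\,m_{4,k}$. For $k\ge4$ and $1\le j\le4$, the coefficient of $Z^k$ in $H^j$ therefore satisfies
$$m_{j,k-j}\le(4c)^{4-j}m_{4,k-4},$$
and $m_{4,k-4}$ is the coefficient of $Z^k$ in $H^4$. Choose
$$L\ge16|c_0|c^2+4|c_0^2+d_0|c\quad\text{on }V\cup\{p\}.$$
All coefficients of order at least four in (9) are then nonnegative on $V\cup\{p\}$. This proves (a).

At $p$, the convolution kernel $(\gamma_l)$ of $Q(H)$ has exactly one negative entry. For the input $\chi$,
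$$s_k=\sum_{l\equiv k\ (\mathrm{mod}\ P)}\gamma_l\lambda^{-l},\qquad\text{and}\qquad \sum_l|\gamma_l|\lambda^{-l}<\infty .$$
So for large $P$, exactly one entry of $s$ is negative. Then $|s|-s$ is a positive multiple of a shift of $\chi$, and is cyclic.

**Case 2: $c_1>c_2$, or $c_1=c_2$ and $d_1<d_2$.** If $c_1>c_2$, let $c_0=(c_1+c_2)/2$ and
$$M=H^{-1}+c_0=Z^{-1}+(c_0-c)+dZ .$$
If $c_1=c_2$, let $d_0=(d_1+d_2)/2$ and $c_0=c_1+\delta$, where $\delta>0$ and $\delta^2<d_2-d_1$. In this case put
$$\begin{aligned}M&=(H^{-1}+c_0)^2-2d_0\\&=Z^{-2}+2(c_0-c)Z^{-1}+\bigl((c_0-c)^2+2d-2d_0\bigr)+2(c_0-c)dZ+d^2Z^2 .\end{aligned}$$
In both cases, all coefficients of $M$ are nonnegative on a neighborhood $V$ of $p'$ in $\Delta$. At $p$, the constant coefficient is negative and the others are nonnegative.

Let $P\ge5$. By Lemma 2.2, choose $Q_{\rm in}$ with $Q_{\rm in}(0)=0$ and $H_\lambda^2Q_{\rm in}(H_\lambda)\chi=\chi$ at $p$. Since $H^2M$ is a fixed polynomial in $H$, the formulas
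$$v=H^2Q_{\rm in}(H)|u|,\qquad w=(H^2M)Q_{\rm in}(H)|u|,\qquad s=(H^3M)|v|-H^3|w|$$
define a circuit. They give $s=H^3(M|v|-|Mv|)$.

On $V$, the triangle inequality gives $|Mv|\le M|v|$, which proves (a). At $p$ with input $\chi$, we have $v=\chi$ and $M\chi-|M\chi|=-\gamma\chi$ for some $\gamma>0$. Thus $s\le0$, and $|s|-s=2\gamma H_\lambda^3\chi$ is cyclic. ∎

### 3.2. A matrix that is slow near one parameter

The coefficients of a gate may be large. We now remove their effect on the norm by adding a long chain, at an arbitrarily small cost in the rate.

**Proposition 3.2.** *Let $p\in\Delta$, let $K\subset\Delta\setminus\{p\}$ be compact, and let $\nu_0>0$ and $\lambda_*<R_{\nu_0}(p)$. There are a matrix $B$ with $\|B\|_2\le\nu_0$ and a closed cone $X\subset\mathbb R^n_+$ with nonempty interior such that:*

(a) *$r(B,X;q)\le\beta(q)$ for all $q\in K$;*

(b) *for all $(B',q)$ in a neighborhood of $(B,p)$ in $\mathbb R^{n\times n}\times\mathbb R^2$, the far recurrence has an orbit of rate greater than $\lambda_*$.*

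*Proof.* **Step 1: the gates.** Choose $0<\sigma<\nu_0$ and $\lambda_0$ with
$$\max(\lambda_*,\beta(p))<\lambda_0<R_\sigma(p).$$
Let $\hat h$ be the symbol at $p$. It decreases strictly on $(\beta(p),\infty)$, and $\sigma\hat h(R_\sigma(p))=1$. Hence $\sigma\hat h(\lambda_0)>1$.

Cover $K$ by finitely many neighborhoods from Lemma 3.1, applied with rate $\lambda_0$. Fix $P\ge5$ so large that all the corresponding gates exist and
$$\mu:=\sigma|\hat h(\lambda_0\zeta)|>1 .$$
Form a circuit with input $\xi^1$ as follows. First compute $Q_0(H)|\xi^1|$, where $Q_0(0)=0$ and $Q_0(H_{\lambda_0})H_{\lambda_0}\chi=\chi$ at $p$. Then pass this signal through the gates in succession.

At $p$, denote the output for the input $H_\lambda u$ by $w(u,\lambda)$. It is locally Lipschitz in $(u,\lambda)$, and $w(\chi,\lambda_0)=\chi$.

This circuit can be written in the form (6) with $\phi=|\cdot|$. After each signal $u^j$ other than the final output, insert sufficiently many *auxiliary signals*
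$$u^{j,1}=H|u^j|,\qquad u^{j,l+1}=H|u^{j,l}| .$$
For parameters in $\Delta$ they are nonnegative, and $u^{j,l}=H^l|u^j|$. Each $Q_{ij}(H)|u^j|$ is thus a linear combination of $H|u^j|$ and the $H|u^{j,l}|$. Let $\xi^1,\dots,\xi^m$ be the resulting list, with output $\xi^m$.

**Step 2: the chain.** Define
$$\theta_k=\frac{\cos(2\pi k/P)-\cos(\pi/P)}{1-\cos(\pi/P)} .$$
Then $\theta_0=1$ and $\theta_k<0$ for $1\le k<P$. Let $\Theta$ be the circulant with $\Theta\chi=\theta$. Its eigenvalues $\Theta_j$ vanish unless $j\equiv0,\pm1\pmod P$. Fix $\kappa$ larger than a Lipschitz constant of $\lambda\mapsto(\Theta|w(\chi,\lambda)|)_0$ near $\lambda_0$.

For $N\ge2$, we choose a polynomial $S_N(t)=\sum_{i=0}^{2P-1}s_{N,i}t^i$ such that, at $p$,
$$(\sigma H_\lambda)^NS_N(H_\lambda)=\bigl(1+\kappa(\lambda-\lambda_0)\bigr)\Theta+O\bigl((\lambda-\lambda_0)^2\bigr).\tag{10}$$
The implied constant may depend on $N$. With $t_j=\hat h(\lambda_0\zeta^j)$, condition (10) says that
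$$S_N(t_j)=\frac{\Theta_j}{(\sigma t_j)^N},\qquad S_N'(t_j)=\frac{\Theta_j}{(\sigma t_j)^N}\left(\frac{\kappa}{\zeta^j\hat h'(\lambda_0\zeta^j)}-\frac N{t_j}\right).$$
By Lemma 2.2, this Hermite interpolation problem has a unique solution, which is real by conjugate symmetry. The nodes do not depend on $N$, and $|\sigma t_j|\ge\mu$ whenever $\Theta_j\ne0$. Therefore
$$\max_i|s_{N,i}|=O(N\mu^{-N})\qquad(N\to\infty).\tag{11}$$

Append to the list the chain
$$\xi^{m+l}=\sigma H|\xi^{m+l-1}|\qquad(1\le l\le N+2P-1).$$
With $n=m+N+2P$, define the last signal and the return by
$$\xi^n=\sum_is_{N,i}\,\sigma H|\xi^{m+N+i-1}|,\qquad \Phi=\tfrac12|\xi^n|+\tfrac12\sum_is_{N,i}|\xi^{m+N+i}| .$$
These formulas specify a loop $B$. For parameters in $\Delta$, the chain signals are nonnegative, so
$$\xi^n=(\sigma H)^NS_N(H)|\xi^m|,\qquad \Phi=(\xi^n)_+ .$$

**Step 3: proof of (b).** Let $\ell(u,\lambda)$ be the signal $\xi^n$ at $p$ for the input $H_\lambda u$. By (10), $\ell(\chi,\lambda_0)=\theta$ and
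$$\ell(\chi,\lambda)_0-1=\kappa(\lambda-\lambda_0)+\bigl[(\Theta|w(\chi,\lambda)|)_0-1\bigr]+O\bigl((\lambda-\lambda_0)^2\bigr).$$
By the choice of $\kappa$, this has the sign of $\lambda-\lambda_0$ near $\lambda_0$. Lemma 2.5 therefore applies with $\lambda_*<\lambda_1<\lambda_0<\lambda_2$, provided $\lambda_1$ and $\lambda_2$ are close enough to $\lambda_0$.

**Step 4: proof of (a).** Let $q\in K$ and $x_*\ge0$, and fix a one-sided input. Let $\xi^i$ be generated by (6) with $\phi(\xi)=|x_*+\xi|-|x_*|$, and let $\bar\xi^i$ be generated with $|\cdot|$.

We have $\bigl|\phi_j(t)-|t|\bigr|\le2x_{*j}$ and $\sum_l|h_l|=1$. Induction gives
$$\sup_k|\xi^i_k-\bar\xi^i_k|\le C\max_{j<i}x_{*j}\qquad(i\ge2),$$
where $C$ depends only on $B$. Define
$$X=\{x\ge0:\ x_i\ge C\max_{j<i}x_j\ \text{ for all }i\ge2\}.$$
This is a closed cone with nonempty interior.

Let $x_*\in X$ and $i\ge2$. If $\bar\xi^i\ge0$, then $x_{*i}+\xi^i\ge0$, and hence $\phi_i(\xi^i)=\xi^i$. This applies to all auxiliary signals. So the circuit equations (7) hold with $\phi$ in place of $|\cdot|$.

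It also applies to the test signal $s$ of a gate whose neighborhood contains $q$. The output of that gate is therefore $Q_{\rm out}(H)(\phi(s)-s)=0$. All later signals vanish, and so does the return. Lemma 2.3 gives (a).

**Step 5: the norm.** Write $B=B_1+B_2+B_3$, where

- $B_1$ contains rows $2,\dots,m$ and the entry $b_{1n}=\frac12$;
- $B_2$ contains the chain, so that $\|B_2\|_2=\sigma$;
- $B_3$ contains the at most $4P$ entries involving the $s_{N,i}$.

For $0<\delta<1$, let
$$D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^m,\delta^m,\dots,\delta^m,1).$$
In terms of the Frobenius norm,
$$\|DBD^{-1}\|_2\le\delta\|B_1\|_F+\sigma+\delta^{-m}\|B_3\|_F .$$
Neither $m$ nor $\|B_1\|_F$ depends on $N$. By (11), the right side is at most $\nu_0$ if we first take $\delta$ small and then take $N$ large.

Since $D$ commutes with $|\cdot|$, replacing $(B,X)$ by $(DBD^{-1},DX)$ only rescales the coordinates of (5). Properties (a) and (b) are preserved. ∎

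### 3.3. The characterization

**Theorem 3.3.** *Let $\nu>0$, let $\Gamma$ be relatively closed in $\Delta$, and let $F:\Gamma\to\mathbb R$ be continuous with $\beta\le F\le R_\nu$. For every $\varepsilon>0$ there are a nonsingular $A$ with $\|A^{-1}\|_2=\nu$ and a closed cone $X\subset\mathbb R^n_+$ with nonempty interior such that*
$$|r(A^{-1},\{x_*\};p)-F(p)|<\varepsilon\qquad(p\in\Gamma,\ x_*\in X).$$
*For $x_*=0$, the same estimate holds for the asymptotic factor.*

*Proof.* By Lemma 2.1, the factors in question lie in $[\beta,R_\nu]$ whenever $\|A^{-1}\|_2=\nu$. On $\Delta$, equation (4) gives
$$(R_\nu-\beta)^2\le\nu\tau R_\nu\le\nu(2+\nu)\tau .$$
So there is $\tau_0>0$ such that the estimate is automatic for $\tau<\tau_0$. Consider the compact sets
$$\Gamma_0=\{p\in\Gamma:\tau\ge\tau_0\},\qquad \Gamma_1=\{p\in\Gamma_0:F(p)\ge\beta(p)+\varepsilon\}.$$
Outside $\Gamma_1$, the lower estimate is automatic as well.

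Let $p\in\Gamma_1$. Since $R_0(p)=\beta(p)$, there is $\nu_p\in(0,\nu)$ with $R_{\nu_p}(p)=F(p)-\varepsilon/3$. The compact set
$$K_p=\{q\in\Gamma_0:R_{\nu_p}(q)\ge F(q)\}$$
does not contain $p$. Apply Proposition 3.2 with $K_p$, $\nu_p$ and $\lambda_*=F(p)-\varepsilon/2$ to obtain $B_p$ and $X_p$. Then
$$r(B_p,X_p;q)\le F(q)\qquad(q\in\Gamma_0).\tag{12}$$
On $K_p$ this follows from Proposition 3.2(a), and elsewhere from Lemma 2.1(a).

By Proposition 3.2(b) and the continuity of $F$, there is a neighborhood $V_p$ of $p$ with the following property. For $q\in V_p\cap\Gamma$ and all matrices in a fixed neighborhood of $B_p$, the far recurrence has an orbit of rate greater than $F(q)-\varepsilon$.

Choose $p_1,\dots,p_J$ whose neighborhoods cover $\Gamma_1$, and put
$$B(\delta)=\begin{bmatrix}0&\delta\\ \nu&0\end{bmatrix}\oplus\bigoplus_{j=1}^J(B_{p_j}+\delta I),\qquad X=\mathbb R^2_+\times\prod_{j=1}^JX_{p_j}.$$
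For all small $\delta>0$, the matrix $B(\delta)$ is nonsingular and has norm exactly $\nu$. Lemma 2.1(c) gives the lower estimate on $\Gamma_1$.

At $\delta=0$, the first block is a loop with zero return. By Lemma 2.3 and (12), $r(B(0),X;\cdot)\le F$ on $\Gamma_0$. Lemma 2.1(b) and compactness give $r(B(\delta),X;\cdot)<F+\varepsilon$ on $\Gamma_0$ for small $\delta$. Take $A=B(\delta)^{-1}$.

For $x_*=0$, the far recurrence is the iteration itself. All lower bounds then come from actual orbits, which proves the last assertion. ∎

*Proof of Theorem 1.2.* Suppose (ii) holds. Lemma 2.1 and the identity $r_{\rm S}(1)=r_{\rm F}(1)$ give (i) as $\varepsilon\to0$.

Conversely, assume (i). Let $\Gamma=\{(t,t),(1,t):0<t\le1\}$, and put $F(t,t)=f(t)$ and $F(1,t)=g(t)$. This function is well defined and continuous because $f(1)=g(1)$. Apply Theorem 3.3. For $x_*\in X$, the right-hand side is $b=(A-I)x_*$. Since $\nu<1$, the matrix $A-I$ is nonsingular, so these vectors $b$ form a closed cone with nonempty interior. ∎

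**Remark 1.** If $x_*$ has no zero entry, a convergent orbit eventually obeys a linear recurrence. For such $x_*$, the lower bounds above describe arbitrarily long initial phases from distant starting points. For $b=0$ they describe entire orbits.

## 4. Optimal iterative parameters of SOR-like iteration and FPI

### 4.1. Parameters larger than one

To locate optimal parameters, we must also control over-relaxation. Let $\Gamma^+=\{(t,t),(1,t):1<t\le2\}$.

**Lemma 4.1.** *Let $p\in\Gamma^+$, $\sigma>0$ and $\lambda_*<R_\sigma(p)$. There are $B$ and $x_*\ge0$ with $\|B\|_2=\sigma$ and $r(B,\{x_*\};q)\le\beta(q)$ for all $q\in\Delta$, such that $r(B',\{x_*\};q)>\lambda_*$ for all $(B',q)$ near $(B,p)$.*

*Proof.* For even $N\ge2$, let $B$ be the loop of size $N+2$ whose nonzero entries are
$$b_{i+1,i}=\sigma\quad(1\le i<N),\qquad b_{N+1,N}=b_{N+2,N}=b_{1,N+2}=-b_{1,N+1}=\sigma/2 .$$
Its norm is $\sigma$. Let $x_*=(0,1,\dots,1,0)^\top$.

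For $q\in\Delta$, the signals $\xi^2,\dots,\xi^{N+2}$ in (6) are nonnegative, and the last two are equal. The return is therefore zero, and Lemma 2.3 applies.

At $p$, the near recurrence has
$$\Phi(H_\lambda u)=\ell(u,\lambda)_+,\qquad \ell(u,\lambda)=-\tfrac12\sigma^{N+1}H_\lambda^N|H_\lambda u| .$$
Take $P=2$ and $\lambda>|\beta|$, and put $a_0=\hat h(\lambda)$ and $a_1=-\hat h(-\lambda)$. Since $\beta\le\alpha\le0$ and $\beta<0$, we have $a_1>a_0>0$. Then $|H_\lambda\chi|_k=\frac12(a_1-(-1)^ka_0)$, and
$$\ell(\chi,\lambda)_k=\tfrac14\sigma^{N+1}a_0a_1\bigl((-1)^ka_1^{N-1}-a_0^{N-1}\bigr).$$
The entry with $k=1$ is negative.

Choose $\max(\lambda_*,|\beta|)<\lambda_1<R_\sigma(p)<\lambda_2$. By (4), $\sigma a_1>1$ at $\lambda_1$ and $\sigma a_1<1$ at $\lambda_2$. As $N\to\infty$, the entry with $k=0$ therefore tends to infinity at $\lambda_1$ and to zero at $\lambda_2$. For large $N$, Lemmas 2.5 and 2.1(c) complete the proof. ∎

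**Theorem 4.2.** *Let $0<\nu<1$, and let $(f,g)$ be admissible with $f(1)=g(1)=\nu$. For $1<t\le2$, set $f(t)=R_\nu(t,t)$ and $g(t)=R_\nu(1,t)$. For every $\varepsilon>0$ there is an AVE with $\|A^{-1}\|_2=\nu$ such that*
$$|r_{\rm S}(t)-f(t)|<\varepsilon,\qquad |r_{\rm F}(t)-g(t)|<\varepsilon\qquad(0<t\le2).$$

*Proof.* We may assume $\varepsilon<\nu$. Repeat the construction for Theorem 1.2, including $(1,1)$ among the points $p_j$. The neighborhood in Proposition 3.2(b) is not restricted to $\Delta$. This block therefore gives the lower estimate for $1\le t\le t_0$, for some $t_0\in(1,2)$.

The part of $\Gamma^+$ with $t\ge t_0$ is compact. At each of its points $p$, apply Lemma 4.1 with $\lambda_*=R_\nu(p)-\varepsilon/2$ and with $\sigma<\nu$ close to $\nu$. Finitely many of these blocks give the lower estimate on the whole set, and each satisfies (12).

Add these blocks, perturbed by $\delta I$, to $B(\delta)$, and append their vectors to $x_*$. The argument of Theorem 3.3 on $(0,1]$ is unchanged. On $(1,2]$, the upper estimate is Lemma 2.1(a). Finally, set $b=Ax_*-|x_*|$. ∎

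### 4.2. The optimal parameters are unrelated

The interval $(0,2]$ contains both convergence ranges of Theorem 1.1.

**Theorem 4.3.** *Let $0<\nu<1$ and $\varepsilon>0$. Each of the following occurs for some AVE with $\|A^{-1}\|_2=\nu$.*

(a) *For any given $\omega_*,\tau_*\in(1-\nu,1)$,*
$$r_{\rm S}(\omega_*)<1-\omega_*+\varepsilon,\qquad r_{\rm F}(\tau_*)<1-\tau_*+\varepsilon .$$
*At the same time, $r_{\rm S}(\omega)>\nu-\varepsilon$ and $r_{\rm F}(\tau)>\nu-\varepsilon$ for all $\omega,\tau\in(0,2]$ with $|\omega-\omega_*|\ge\varepsilon$ and $|\tau-\tau_*|\ge\varepsilon$.*

(b) *$r_{\rm S}(\omega)<\varepsilon$ for some $\omega\in(0,1)$, but $r_{\rm F}(\tau)>\nu-\varepsilon$ for all $\tau\in(0,2]$.*

(c) *$r_{\rm F}(\tau)<\varepsilon$ for some $\tau\in(0,1)$, but $r_{\rm S}(\omega)>\nu-\varepsilon$ for all $\omega\in(0,2]$.*

*Proof.* Start from $f(t)=R_\nu(t,t)$ and $g(t)=R_\nu(1,t)$, both of which are at least $\nu$.

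For (a), lower $f$ continuously on a compact subinterval of $(0,1)\cap(\omega_*-\varepsilon,\omega_*+\varepsilon)$, keeping $f(t)\ge1-t$, so that $f(\omega_*)=1-\omega_*$. Treat $g$ in the same way at $\tau_*$, and apply Theorem 4.2.

For (b), lower only $f$, at a point with $0<1-\omega_*<\varepsilon/2$, and use the accuracy $\varepsilon/2$. For (c), do the same with $g$. ∎

**Remark 2.** The interval in (a) cannot be extended to the left. A parameter $t\le1-\nu$ has factor at least $1-t\ge\nu$, so it never improves on $t=1$. The value $\nu$ in (b) and (c) is also best possible, because $t=1$ always has factor at most $\nu$.

**Remark 3.** An analysis with a fixed sign matrix $D$ cannot see these effects. Let $\mu$ run over the eigenvalues of $A^{-1}D$. The factor of the linear FPI is $\max_\mu|1-\tau+\tau\mu|$, which is convex in $\tau$. The eigenvalues of the linear SOR-like iteration satisfy $(\lambda+\omega-1)^2=\omega^2\mu\lambda$; compare [14, 5]. If they all have modulus at most $s<1$, their products and sums give $|1-\omega|\le s$ and $|\mu|\le4s/(1-s)^2$. So in the linear case a very fast SOR-like iteration forces a very fast FPI, in contrast to (b).

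## 5. Examples

The following examples are consequences of the theorems and involve no numerical computation.

**Example 5.1.** Let $\nu=0.99$. In Theorem 4.2, take both functions equal to their upper bounds, except that $f$ is lowered inside $(0.9901,0.9909)$ to $f(0.9905)=0.0095$. With $\varepsilon=0.0005$, we obtain an AVE on which the SOR-like iteration with $\omega=0.9905$ has factor less than $0.01$. On the same AVE, FPI has factor greater than $0.9895$ for every $\tau\in(0,2]$. So does the SOR-like iteration at every point of the grid $0.001,0.002,\dots,1.999$ searched in [2, 11]. Any other finite grid can be defeated in the same way.

**Example 5.2.** Let $\nu>1$, and let $\Gamma_{\rm c},\Gamma_{\rm d}\subset\Delta$ be disjoint compact sets. On $\Delta$ we have $R_\nu>R_1=1$. Apply Theorem 3.3 with $F=\beta$ on $\Gamma_{\rm c}$, with $F=R_\nu$ on $\Gamma_{\rm d}$, and with small $\varepsilon$. For the resulting equation $Ax-|x|=0$, scheme (2) converges globally and linearly to $0$ for all $p\in\Gamma_{\rm c}$. It has an unbounded orbit for every $p\in\Gamma_{\rm d}$.

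For instance, with $\nu$ arbitrarily close to $1$, the SOR-like iteration can converge globally for every $\omega\in[0.01,1]$ while FPI has an unbounded orbit for every $\tau\in[0.01,0.99]$. Here damping destroys the convergence of the undamped method.

## 6. Conclusions

For parameters in $(0,1]$, three facts constrain the convergence factors of the SOR-like iteration and FPI: the upper bounds of [11], the lower bound $1-t$, and equality at $t=1$. Every continuous pair of curves that respects them occurs, to any accuracy, for a single AVE. The consistency found in [11] thus belongs to the worst case over all equations and does not extend to the parameters that are optimal for a given one.

Our matrices are nonsymmetric, and we give no bound on their size or condition number. For parameters above $1$, we have only shown how to keep the factors near their upper bounds. The possible curves in that range, and the possible curves for symmetric positive definite $A$, are not determined here.
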